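\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{cor}[theorem]{\bf Corollary}
\newtheorem{remark}[theorem]{\bf Remark}
\newenvironment{definition}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Definition}]}{\end{trivlist}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Controllability Cost of Connectivity in\\ Directed Laplacian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding edges helps a network stay connected under failures, but can reduce its strong structural controllability (SSC). Augmentation methods that preserve lower bounds on SSC cannot tell how much of this loss is unavoidable. In this paper, we determine, up to an absolute constant factor, how much SSC is compatible with a given node connectivity in directed Laplacian networks with arbitrary positive edge weights. If a network with $n$ nodes and $m$ leaders is $\kappa$-connected, then its strong structurally controllable subspace has dimension $O(mn/\kappa)$, whatever the topology and the leader positions. For all $m\le\kappa<n$, an augmentation of $m$ disjoint paths attains dimension at least $mn/\kappa$. Link failures behave differently: for $n\ge2\lambda+2$, there are $\lambda$-edge-connected networks with two leaders and dimension at least $n-2\lambda+2$. The upper bound rests on a certificate for the existence of positive weights under which most modes cancel.
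\end{abstract}

\begin{keywords}
Edge augmentation, strong structural controllability, node connectivity, Laplacian dynamics.
\end{keywords}

\section{Introduction}
A principal reason to add links to a multi-agent network is to keep it connected when agents or links fail. The new links may reduce the dimension of the strong structurally controllable subspace (SSCS), which is the number of dimensions the leaders can control under the worst choice of edge weights. Abbas, Shabbir, Yaz{\i}c{\i}o\u{g}lu and Koutsoukos \cite{source} showed that very many edges can be added to a directed network while preserving a lower bound on this dimension, based either on zero forcing \cite{monshizadeh} or on distances \cite{yazicioglu}. They posed the joint optimization of robustness and controllability as the next goal.

The number of edges is only a proxy for robustness, since a dense directed graph can be disconnected by one node. Moreover, a drop in a lower bound does not show that any controllability has been lost. We therefore ask \emph{how large the actual dimension of SSCS can be in a network that stays connected under a given number of failures.} Our contributions, for $n$ nodes, $m$ leaders and independently chosen positive weights on the directed edges, are as follows.

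\noindent
1) We prove that the dimension of SSCS of every $\kappa$-connected network is $O(mn/\kappa)$, with an absolute constant and no assumption on degrees or leader placement (Theorem~\ref{thm:main}).

\noindent
2) We show that this order is attained for all $m\le\kappa<n$. Thus, to retain a fixed fraction of the state space in a $\kappa$-connected network, $\Theta(\kappa)$ leaders are necessary, and are sufficient for a suitable topology.

\noindent
3) We show that no such bound holds for edge connectivity. There are $\lambda$-edge-connected networks with two leaders that lose fewer than $2\lambda$ dimensions.

\noindent
4) We give a certificate for upper bounds on the dimension of SSCS that requires no symmetry of the graph.

Augmentation under controllability constraints is also studied in \cite{acc,mousavi}. Lower bounds on the dimension of SSCS are compared in \cite{comparison} and surveyed in \cite{survey}. The upper bounds we know of use almost equitable partitions \cite{zhang,zhao}, and high connectivity alone does not supply such a partition. The closest trade-off result is \cite{tradeoff}, which counts the leaders needed for complete SSC of clique chains, the undirected graphs of least Kirchhoff index for a given diameter. Our bound applies to all $\kappa$-connected directed graphs and to partial controllability. A different question, whether controllability itself survives failures, is treated in \cite{rahimian,leaky}.

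Our proof borrows three ideas: the link between connectivity and general-position embeddings \cite{llw,lin}, the two-phase method for increasing rooted connectivity \cite{frank}, and random sampling to obtain connected dominating sets \cite{cgk}.

\section{Preliminaries and Problem Description}
Let $G=(V,E)$ be a directed graph on $n$ nodes without loops or parallel edges. If $(v,u)\in E$, we say that $v$ \emph{reads} $u$. For $X\subseteq V$, let $\calN_G(X)$ be the set of nodes outside $X$ that are read by some node of $X$. The length of a shortest directed path from $v$ to $u$ is $d(v,u)$.

The graph is \emph{$\kappa$-connected} if $n>\kappa$ and it remains strongly connected after deleting any set of fewer than $\kappa$ nodes. Every nonempty $X$ then satisfies $|\calN_G(X)|\ge\kappa$ or $X\cup\calN_G(X)=V$. The graph is \emph{$\lambda$-edge-connected} if it remains strongly connected after deleting any set of fewer than $\lambda$ edges.

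\subsection{System Model and Strong Structural Controllability}
Given weights $w:E\to(0,\infty)$ and leaders $V_\ell=\{\ell_1,\dots,\ell_m\}$, $m\ge1$, the dynamics are
\[
\dot x=-L_wx+Bu,\quad [L_wx]_v=\sum_{(v,z)\in E}w(v,z)(x_v-x_z),
\]
where the $j^{th}$ column of $B$ is the unit vector at $\ell_j$. As in \cite{source}, the \emph{dimension of SSCS} is
\[
\gamma(G,V_\ell)=\min_w\operatorname{rank}\,[\,B\;\;L_wB\;\cdots\;L_w^{n-1}B\,].
\]

\begin{theorem}[\cite{yazicioglu}]\label{thm:pmi}
Let $G$ be strongly connected, and let $v_1,\dots,v_\delta$ be nodes. Suppose that for each $i$ some leader $\ell$ satisfies $d(v_i,\ell)<d(v_j,\ell)$ for all $j>i$. Then $\gamma(G,V_\ell)\ge\delta$.
\end{theorem}

\subsection{Positive Spanning and Probabilistic Tools}
Vectors \emph{positively span} $\R^j$ if their nonnegative combinations cover $\R^j$. Every vector is then a combination of them with all coefficients strictly positive. All half-spaces below have the origin on their boundary. The \emph{depth} of a family of vectors is the least number of its members in an open half-space. Thus, positive spanning is equivalent to positive depth. A family in $\R^j$ is in \emph{general position} if any $j$ of its members are linearly independent. We use four standard facts.

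\noindent
(F1) A positively spanning family in $\R^t$ has a positively spanning subfamily of size at most $2t$ \cite{davis}.

\noindent
(F2) For $k$ vectors in general position in $\R^j$, exactly $2\sum_{i<j}\binom{k-1}{i}$ choices of signs put all the signed vectors in a common open half-space \cite{cover}.

\noindent
(F3) Consider bad events determined by independent variables. Suppose each shares variables with at most $d$ others and has probability at most $\eta(1-\eta)^d$, where $0<\eta<1$. Then none occurs with positive probability. Conditioning on this multiplies the probability of an event that shares variables with $r$ bad events by at most $(1-\eta)^{-r}$ \cite{hss}.

\noindent
(F4) There is an absolute constant $c$ with the following property. For a set system of VC dimension at most $t$ on a finite set $U$, a sample of at least $c(t+\log(1/\eta))$ independent uniform points meets every member of size at least $|U|/100$, with probability at least $1-\eta$ \cite{blumer}.

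\begin{lemma}\label{lem:depth}
Give independent uniform signs to $k\ge25j$ vectors in general position in $\R^j$. The resulting depth is at least $k/25$ with probability at least $1-2^{-k/3}$.
\end{lemma}
\begin{proof}
If the depth is smaller, deleting fewer than $k/25$ vectors leaves a family in a closed half-space, and hence, by general position, in an open one. We have $\sum_{i\le k/25}\binom ki\le2^{k/4}$. By (F2) and a union bound over the deleted set, the probability is at most $2^{k/4}\cdot2^{1+k/4-0.96k}\le2^{-k/3}$.
\end{proof}

\subsection{Problem Formulation}
\textbf{Problem} Given $n$, $m$ and $\kappa$, determine the order of the largest value of $\gamma(G,V_\ell)$ over all $\kappa$-connected graphs with $n$ nodes and $m$ leaders. This quantity limits every augmentation method, whichever bound it is designed to preserve.

\section{Adding Edges to Tolerate Failures}
We begin with two constructions. Let $P_{n,m}$ have nodes $1,\dots,n$, leaders $1,\dots,m$, and edges $(v,v-m)$ for $v>m$. Each leader drives its own path, so the dimension of SSCS is $n$.

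\begin{prop}\label{prop:band}
For $m\le\kappa<n$, the graph $P_{n,m}$ has a $\kappa$-connected augmentation $G$ with $\gamma(G,V_\ell)\ge mn/\kappa$.
\end{prop}
\begin{proof}
Let $v$ read $u$ whenever $0<|v-u|\le\kappa$. After fewer than $\kappa$ deletions, consecutive surviving nodes still read each other, so $G$ is $\kappa$-connected. List the nodes $\ell+i\kappa\le n$, where $1\le\ell\le m$ and $i\ge0$, in increasing order. There are at least $mn/\kappa$ of them. The node $\ell+i\kappa$ has distance $i$ to $\ell$, and every larger node has a greater distance to $\ell$. Theorem~\ref{thm:pmi} applies.
\end{proof}

For link failures, we add a hub to the union of a clique chain and a modified clique chain from \cite{source}.

\begin{prop}\label{prop:edge}
For $\lambda\ge1$ and $n\ge2\lambda+2$, there is a $\lambda$-edge-connected graph on $n$ nodes with two leaders and $\gamma\ge n-2\lambda+2$.
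\end{prop}
\begin{proof}
Let $r=n-2\lambda$. Take disjoint sets $V_0=\{\ell_1\},V_1,\dots,V_r$, where $|V_1|=|V_r|=\lambda$ and the others are singletons. Each node of $V_i$ reads all other nodes of $\bigcup_{j\ge i-1}V_j$. One further node $\ell_2$ is joined to every node in both directions. All in-degrees and out-degrees are at least $\lambda$.

In any cut, let $s$ be the size of the side without $\ell_2$. If $s\ge\lambda$, the hub supplies $\lambda$ edges in each direction. Otherwise, the degrees supply at least $s(\lambda-s+1)\ge\lambda$ edges in each direction.

The controllable subspace contains the unit vectors at both leaders. Start from the one at $\ell_1$, and repeatedly apply $-L_w$ and erase the $\ell_2$ coordinate. After $i$ steps, the vector is positive on $V_i$ and zero on $V_j$ for $j>i$. Together with the unit vector at $\ell_2$, we obtain $r+2$ independent controllable vectors.
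\end{proof}

\section{Bounding SSC through Cancellation}
An upper bound on $\gamma$ requires weights that are positive on \emph{every} edge and make many modes uncontrollable. We reduce this task to an idealized one, in which weights may vanish and some nodes respond instantly.

\begin{definition}\emph{(Cancellation Certificate)}
A certificate consists of a monic real polynomial $q$; a partition of the followers into \emph{slow} nodes $S$ and \emph{fast} nodes $F$; numbers $d_v\in\R$ for $v\in S$ and $\sigma_v\in\{\pm1\}$ for $v\in F$; weights $a_{vu}\ge0$ on the edges leaving followers; and \emph{signals} $p_v\in\R[s]^m$ for $v\in V$, with $p_{\ell_j}=qe_j$. They must satisfy the following conditions.

\noindent
(C1) The sum $\sum_ua_{vu}p_u$ equals $(s-d_v)p_v$ for $v\in S$, and equals $\sigma_vp_v$ for $v\in F$.

\noindent
(C2) The matrix $\operatorname{diag}(\sigma)-[a_{vu}]_{v,u\in F}$ is invertible, and no cycle of positive-weight edges contains a slow node.

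\noindent
(C3) For each $v\in S$, the vectors $p_u(d_v)$, $u\in\calN_G(v)$, positively span $\R^m$.
\end{definition}

Here $p_v/q$ is the transfer function from the leaders to $v$. Condition (C1) says that slow nodes introduce no poles beyond those of $1/q$. Condition (C3) lets them maintain this when the unused edges are switched on.

\begin{prop}\label{prop:cert}
If a strongly connected graph has a certificate, then $\gamma(G,V_\ell)\le m(1+\deg q)+|F|$.
\end{prop}
\begin{proof}
Write $a^0$ for the given weights, and let $a$ vary. Let $M$ be the follower-by-follower matrix with off-diagonal entries $a_{vu}$ and diagonal entries $d_v$ on $S$ and $-\sigma_v$ on $F$. Let $N=[a_{v\ell_j}]$. Let $J_\varepsilon$ be diagonal, with entries $1$ on $S$ and $\varepsilon$ on $F$. Put $T(s)=(sJ_\varepsilon-M)^{-1}$.

Call $(\varepsilon,a)=(0,a^0)$ the base point. There, order the followers by the strong components of the positive-weight graph. By (C2), $T(s)$ exists except at the points $d_v$, and $T_{vv}=1/(s-d_v)$ for $v\in S$. Also, $T_{vz}=0$ unless a positive-weight path leads from $v$ to $z$. Fix a circle about the origin enclosing all $d_v$. Near the base point, define the smooth real map
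\[
\Phi(\varepsilon,a)=\text{the rows in $S$ of }\frac1{2\pi\mathrm i}\oint q(s)T(s)N\,ds.
\]
At the base point, (C1) shows that the rows of $qTN$ are the polynomials $p_v$. Hence $\Phi(0,a^0)=0$.

\emph{Making the weights positive.} The derivative of row $v$ in a direction $\dot a$ is
\[
\frac1{2\pi\mathrm i}\oint\sum_zT_{vz}(s)\sum_u\dot a_{zu}p_u(s)\,ds.
\]
The term $z=v$ equals $\sum_u\dot a_{vu}p_u(d_v)$. The other terms involve only nodes reachable from $v$. Set $\dot\varepsilon=1$, and set $\dot a_{zu}=1$ on all edges leaving fast nodes. Treat each slow node after the slow nodes reachable from it. By (C3), strictly positive numbers $\dot a_{vu}$ can give row $v$ of the total derivative any desired value.

Thus the derivative of $\Phi$ is surjective, and its kernel contains a strictly positive vector. By the implicit function theorem, this vector is tangent to a curve in $\Phi^{-1}(0)$. So $\Phi$ has zeros arbitrarily near the base point with $\varepsilon>0$ and all weights positive.

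\emph{Counting dimensions.} At such a zero, put $A=J_\varepsilon^{-1}M$ and $\tilde B=J_\varepsilon^{-1}N$. Then
\[
\Pi=\frac1{2\pi\mathrm i}\oint T(s)J_\varepsilon\,ds
\]
is a spectral projection of $A$. This expression is continuous at the base point. There, its columns in $F$ vanish, and its $S\times S$ block is triangular with unit diagonal. Close to the base point, therefore, $\dim\ker\Pi\le|F|$, and $\Pi$ fixes no nonzero vector supported on $F$.

The columns of $q(A)\Pi\tilde B$ are fixed by $\Pi$. They are supported on $F$ because $\Phi=0$, so they vanish. Consequently, the controllable subspace $\mathcal K$ of $(A,\tilde B)$ lies in the sum of $\ker\Pi$ and the column spaces of $A^i\Pi\tilde B$, $i<\deg q$. This gives $\dim\mathcal K\le|F|+m\deg q$.

\emph{Passing to a Laplacian.} Extend $[\tilde B\;A]$ to an $n\times n$ matrix $\hat A$ by giving unit weights to the edges leaving leaders. The sum of $\mathcal K$ and the leader coordinate space is $\hat A$-invariant. By the Perron--Frobenius theorem, $\hat Ay=\theta y$ for some $y>0$ and real $\theta$. With $Y=\operatorname{diag}(y)$, the matrix $Y^{-1}(\hat A-\theta I)Y$ has zero row sums, and its off-diagonal entries are positive exactly on $E$. It is therefore $-L_w$ for some $w$. The shift and the diagonal similarity preserve the controllable dimension, which is at most $m+\dim\mathcal K$.
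\end{proof}

\section{Bounding SSC through Node Connectivity}
We now show that Proposition~\ref{prop:band} has the best possible order.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ such that, for every $\kappa\ge1$, every $\kappa$-connected directed graph $G$ on $n$ nodes, and every set $V_\ell$ of $m$ leaders,
\[
\gamma(G,V_\ell)\le c_0\,mn/\kappa.
\]
\end{theorem}

The proof builds a certificate. Short paths convert the $m$ leader signals into $2m$ signals, divided into two types. A small backbone of fast nodes distributes these through the graph. Almost every other node carries one type of signal and uses the other type to satisfy (C3). Set
\begin{gather*}
t=2m,\quad k=\lfloor\kappa/4\rfloor,\quad\nu=n/k,\quad\rho=1/(12t^2),\\
D=1+\lceil\log_2\min\{100\nu,\,k/t\}\rceil.
\end{gather*}
Since $\gamma\le n$, we may assume that $k/t$ exceeds a sufficiently large absolute constant. Then $m+tD\le k$ and $D=O(\nu)$. All implied constants below are absolute. Our goal is $\gamma=O(t\nu)$.

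Every node is read by at least $\kappa$ others. We can therefore greedily choose, for each leader $\ell_j$ and each $b\in\{0,1\}$, a path $z_D\to\dots\to z_1\to\ell_j$, using $tD$ distinct followers in total. Call $z_1,\dots,z_D$ the \emph{filter} $(j,b)$, and call $z_D$ its \emph{root}. Let $Q$ be the set of $t$ roots, and let $W$ be the set of followers in no filter. Every follower reads at least $3k$ nodes of $W$, and the induced graph $G^\circ=G[W\cup Q]$ is $3k$-connected.

\subsection{Assigning Labels}
The label of a node will specify its signal if it joins the backbone. Independent random labels do not suffice, because every node must be able to produce its label from the labels it reads, and $n$ may be arbitrarily large compared with $k$.

\begin{prop}\label{prop:labels}
There are $k$-element sets $U_v\subseteq\calN_G(v)\cap W$ and random labels $\xi_v\in\R^t$, for all followers $v$, with the following properties.

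\noindent
(i) In every outcome, the coordinates of all the labels are algebraically independent over $\mathbb Q$.

\noindent
(ii) In every outcome, $\xi_v$ or $-\xi_v$ lies in the interior $K_v$ of the cone generated by $\{\xi_u:u\in U_v\}$.

\noindent
(iii) For each $v$, with probability at least $1-2^{-k/4}$, the labels of $U_v$ have depth at least $k/50$. We then call $v$ \emph{balanced}.
\end{prop}
\begin{proof}
\emph{Heights.} Fix a $3k$-element set $N_v\subseteq\calN_G(v)\cap W$ for each follower. The system
\[
\pi_u=1+\frac1{6k}\sum_{v:\,u\in N_v}\pi_v
\]
has a solution $\pi\ge1$, since its nonnegative coefficient matrix has column sums $1/2$. Define the height $h_v=\lfloor\log_{6k}\pi_v\rfloor$. Every $u\in N_v$ has $h_u\ge h_v-1$. So we can choose $U_v\subseteq N_v$ with all heights greater than $h_v$, or else with a common height equal to $h_v$ or $h_v-1$. In the second case call $v$ \emph{flat}. If $v$ is flat and $u\in U_v$, then $\pi_v>\pi_u/(6k)$. Hence each $u$ belongs to $U_v$ for at most $36k^2$ flat nodes $v$.

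We define $\xi_v=s_vx_v$, with $s_v\in\{\pm1\}$, in decreasing order of height. The direction $x_v$ depends only on the signs at greater heights. It is chosen to imitate a \emph{deterministic} vector $y_v$. Write $[x]_j$ for the first $j$ coordinates of $x$.

\emph{Directions.} For flat $v$, put $x_v=y_v$. For other $v$, the nonempty open cone $K_v$ is already known. We require $x_v\in K_v\cup-K_v$ and, for $0\le j<t$,
\begin{equation}\label{eq:lift}
\begin{gathered}
\{[\xi_u]_j:u\in U_v\}\text{ positively spans }\R^j\\
\Longrightarrow\quad[x_v]_{j+1}=[y_v]_{j+1}.
\end{gathered}
\end{equation}
The hypothesis always holds for $j=0$. Whenever it holds, $[K_v]_j=\R^j$, so the open cone $[K_v]_{j+1}$ contains $e_{j+1}$ or $-e_{j+1}$. It thus contains one of $\pm[y_v]_{j+1}$ if coordinate $j+1$ of $y_v$ is large enough compared with the earlier ones. There are finitely many outcomes of the higher signs, so one choice of $y_v$ works for all of them.

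In each outcome, take the largest $j<t$ satisfying the hypothesis, and extend $[y_v]_{j+1}$ to $x_v\in K_v\cup-K_v$. Every new coordinate, including those for flat nodes, is chosen from a nonempty open set. We take it transcendental over all previously chosen numbers. This gives (i).

\emph{Signs.} Choose the signs at height $h$ uniformly, conditioned on the labels of $U_v$ having depth at least $k/25$ for every flat $v$ whose set $U_v$ has height $h$. By Lemma~\ref{lem:depth}, (F3) applies with $d=36k^3$ and $\eta=1/(72k^3)$. So the conditioning is legitimate, flat nodes are always balanced, and (ii) holds. Multiplying the bounds from (F3) over the heights, any prescribed pattern on $k$ signs has probability at most
\begin{equation}\label{eq:bias}
2^{-k}(1-\eta)^{-36k^3}\le2\cdot2^{-k}.
\end{equation}

\emph{Depth.} For $j\ge1$, let $\beta_j$ be the maximum over $v$ of the probability that $\{[\xi_u]_j:u\in U_v\}$ has depth below $k/50$. Put $\beta_0=0$. By \eqref{eq:lift}, $[x_u]_j\ne[y_u]_j$ has probability at most $\beta_{j-1}$. By Markov's inequality, this happens for at least $k/50$ nodes of $U_v$ with probability at most $50\beta_{j-1}$. By Lemma~\ref{lem:depth} and \eqref{eq:bias}, the vectors $s_u[y_u]_j$, $u\in U_v$, have depth below $k/25$ with probability at most $2^{1-k/3}$. Therefore
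\[
\beta_j\le50\beta_{j-1}+2^{1-k/3},
\]
and $\beta_t\le50^t2^{1-k/3}\le2^{-k/4}$.
\end{proof}

By a union bound and Markov's inequality, we can fix labels for which all filter nodes are balanced and at most $2^{1-k/4}n$ nodes are unbalanced. Let $R^*\subseteq W$ consist of the unbalanced nodes $v$ and the members of their sets $U_v$. Then $|R^*|\le\nu$.

\subsection{Selecting Seeds and Layers}
Next we arrange that every balanced node can produce any vector from a few seeds and from nodes in lower layers. For a partition $W_0,W_1,\dots$ of $W$ into layers, write $W_{\ge i}=\bigcup_{j\ge i}W_j$ and $W_{<i}=W\setminus W_{\ge i}$. Define the cost of $Z\subseteq W$ by
\[
\omega(Z)=\sum_i(3t)^i|Z\cap W_i|.
\]

\begin{prop}\label{prop:layers}
There are layers with $|W_{\ge i}|\le\rho^in$, and a seed set $R\supseteq R^*\cup W_{\ge D}$ with $\omega(R)=O(t\nu)$, with the following property. For every balanced $v\in W_i$, the set
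\[
U'_v=U_v\cap(R\cup W_{<i})
\]
has at least $2t$ nodes, and its labels positively span $\R^t$ even after deleting any set of fewer than $k/100$ nodes outside $R$.
\end{prop}
\begin{proof}
Start with $W_{\ge0}=W$. At step $i$, give every node of $W$ an independent Poisson count with mean $\mu=c_1t/k\le1$, where $c_1$ is a large absolute constant. Mark the nodes with a positive count, and let $R_i$ be the set of marked nodes in $W_{\ge i}$. Put $v\in W_{\ge i}$ into $W_i$ if both of the following hold:

\noindent
(a) $|U_v\cap(R_i\cup W_{<i})|\ge2t$;

\noindent
(b) every open half-space containing at least $k/100$ labels of $U_v\cap W_{\ge i}$ contains a label of $U_v\cap R_i$.

\noindent
The remaining nodes form $W_{\ge i+1}$.

By the Chernoff bound, $U_v$ has at least $c_1t/4$ marked nodes except with probability $e^{-c_1t/16}$. This implies (a). Given their total, the counts on $U_v$ are those of independent uniform draws. The subsets of $U_v\cap W_{\ge i}$ cut out by half-spaces have VC dimension at most $t$, so (F4) applies to (b). Since $\log(1/\rho)=O(t)$, we can choose $c_1$ so that, given the past, $v$ stays unassigned with probability at most $\zeta=\rho/12$. This event does not depend on the current count of $v$ itself. Hence
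\[
\Pr(v\in W_{\ge i})\le\zeta^i,\qquad\Pr(v\in W_{\ge i}\cap R_j)\le\mu\zeta^i
\]
for $j\le i$. The expectation of $\sum_i(2\zeta)^{-i}|W_{\ge i}|$ is thus at most $2n$. The expected cost of $R^*\cup\bigcup_jR_j$ is at most
\[
\sum_i(3t\zeta)^i\big(\nu+(i+1)\mu n\big)=O(t\nu).
\]
Fix an outcome in which both quantities are at most three times these bounds. Then $|W_{\ge i}|\le6(2\zeta)^in\le\rho^in$ for $i\ge1$.

Let $R=R^*\cup\bigcup_jR_j\cup W_{\ge D}$. If $100\nu\le k/t$, then $|W_{\ge D-1}|<k/100$. Conditions (a) and (b) are then automatic at step $D-1$, so $W_{\ge D}$ is empty. Otherwise, $\omega(W_{\ge D})\le\sum_{i\ge D}2^{-i}n\le t\nu$. In both cases $\omega(R)=O(t\nu)$.

Finally, let $v\in W_i$ be balanced. Every open half-space contains at least $k/50$ labels of $U_v$. So it contains either a label of $U_v\cap R_i$, by (b), or more than $k/100$ labels of $U_v\cap W_{<i}$. This proves the spanning claim.
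\end{proof}

For balanced $v\in W$, use (F1) to choose exactly $2t$ nodes of $U'_v$ whose labels positively span $\R^t$. Call them the \emph{parents} of $v$. For unbalanced $v$, take all of $U_v$ as parents. A node of $W_i$ has at most $2t$ parents outside $R$, all in lower layers, and $\sum_{j\le i}(2t)^j\le(3t)^i$. Hence, for $R\subseteq Z\subseteq W$, the closure of $Z$ under taking parents satisfies
\begin{equation}\label{eq:closure}
|\operatorname{cl}(Z)|\le\omega(Z).
\end{equation}

\subsection{Connecting the Seeds to the Roots}
Let $H_0$ be the graph on $W\cup Q$ in which each node of $W$ reads its parents. A supergraph $H$ is \emph{$j$-rooted} if $|\calN_H(X)|\ge j$ for every nonempty $X\subseteq W$.

\begin{prop}\label{prop:backbone}
One can make $H_0$ $t$-rooted by adding edges of $G^\circ$ that start in $W$, such that the set $Z$ of nodes of $W$ at which the added edges end has cost $O(t\nu)$.
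\end{prop}
\begin{proof}
It suffices to make a $j$-rooted graph $H\supseteq H_0$, with $0\le j<t$, into a $(j+1)$-rooted graph at cost $O(\nu)$.

\emph{Tight sets.} Call a nonempty $X\subseteq W$ \emph{tight} if $|\calN_H(X)|=j$, and put $\bar X=X\cup\calN_H(X)$. We have $\overline{X\cup Y}=\bar X\cup\bar Y$ and $\overline{X\cap Y}\subseteq\bar X\cap\bar Y$. So if two tight sets meet, their union and intersection are tight. In particular, a tight set that meets a minimal tight set contains it. Adding edges creates no tight set and does not change $\bar X$ as long as $X$ stays tight.

Every tight set $X$ meets $R$. Otherwise, a node in the lowest layer of $X$ would have all $2t$ parents outside $X$. A node of $X\cap R$ has at least $2t$ parents, fewer than $t$ of them outside $X$. Thus $|X\cap\operatorname{cl}(R)|>t$. By \eqref{eq:closure}, any family of disjoint tight sets has size $O(\nu)$.

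\emph{Adding edges.} The \emph{candidates} of a tight set $X$ are the nodes of $\calN_{G^\circ}(X)\setminus\bar X$. Put $k_l=k2^{-l-1}$. In stage $i=0,1,\dots$, apply the following operations to minimal tight sets $X$ for as long as possible.

\noindent
1) If a root is a candidate, add one edge from $X$ to it.

\noindent
2) If, for some $l\le i$, at least $k_l$ candidates lie in $W_l$, add one edge from $X$ to each of them. Call this an \emph{$l$-step}.

\noindent
End the stage by sampling each node of $W_{\ge i+1}$ independently with probability $\min\{1,c_2t(i+1)/k\}$, where $c_2$ is a large absolute constant. Add all edges of $G^\circ$ from $W$ to the sampled nodes.

Consider a minimal tight set $X$ just before the sampling. Since $j<t$, some root lies outside $\bar X$, and this root is not a candidate. The connectivity of $G^\circ$ then gives at least $3k-t\ge2k$ candidates. As $\sum_lk_l=k$, at least $k$ of them lie in $W_{\ge i+1}$. In particular, no tight set survives a stage for which $W_{\ge i+1}$ is empty.

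\emph{Effect of sampling.} Let $\tau_l$ be the number of minimal tight sets at the start of stage $l$, so $\tau_0=O(\nu)$. For $l\ge1$, consider the sampling that ends stage $l-1$. By the Chernoff bound and the choice of $c_2$, a given minimal tight set has fewer than $t$ sampled candidates with probability at most $\rho^l$. A set $Y$ that is tight afterwards contains one of these minimal sets. Unless that set has fewer than $t$ sampled candidates, $\bar Y$ contains $t$ sampled nodes, so $Y$ contains at least one. Therefore
\begin{equation}\label{eq:tau}
\mathbb E\,\tau_l\le\rho^l\tau_0+c_2tl\rho^l\nu.
\end{equation}
The expected cost of all sampled nodes is at most $\sum_{l\ge1}c_2tl^2(3t\rho)^l\nu=O(\nu)$.

\emph{Counting steps.} Let $\mathcal F_l$ be the family of sets treated in $l$-steps. If $Y$ is treated after $X$ and meets it, then $X\subset Y$, and $\bar Y\setminus\bar X$ contains at least $k_l$ nodes of $W_l$. So $\mathcal F_l$ forms a forest under inclusion. Its leaves are disjoint and were tight at the start of stage $l$, so there are at most $\tau_l$ of them.

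Split the forest into at most $2\tau_l$ chains $X_1\subset\dots\subset X_r$ in which each of $X_2,\dots,X_r$ has exactly one child. For each chain,
\[
(r-1)k_l\le|W_l\cap(\bar X_r\setminus\bar X_1)|\le|W_l\cap(X_r\setminus X_1)|+t.
\]
The sets $X_r\setminus X_1$ of different chains are disjoint. Summing, and using $t\le k$, gives
\begin{equation}\label{eq:steps}
|\mathcal F_l|\le2\tau_l+\frac{|W_l|+2t\tau_l}{k_l}\le2^{l+1}(3\tau_l+\rho^l\nu).
\end{equation}

\emph{Removing edges.} We keep at most one edge from each $l$-step, examining all these steps in reverse order of time. Suppose a step added the edge set $E_X$ for a minimal tight set $X$. Let $H'$ consist of the graph before that step and the later edges that are kept. Inductively, $H'+E_X$ has no tight set. So every tight set of $H'$ meets $X$, and hence contains $X$. If there are any, their union $Y$ is tight in $H'$, and some edge of $E_X$ ends outside $\bar Y$. That one edge destroys all tight sets of $H'$, and we discard the others. If there are none, we discard all of $E_X$.

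Since $6t\rho=1/(2t)$, \eqref{eq:tau} and \eqref{eq:steps} bound the expected cost of the edges kept from these steps by
\[
\sum_l(3t)^l\,\mathbb E|\mathcal F_l|=O(\nu)\Big(1+\sum_{l\ge1}tl(2t)^{-l}\Big)=O(\nu).
\]
Edges ending at roots cost nothing. Some outcome therefore has total cost $O(\nu)$.
\end{proof}

Define the \emph{backbone} $C=\operatorname{cl}(R\cup Z)$. By \eqref{eq:closure}, $|C|=O(t\nu)$. In the graph just constructed, nodes of $C$ read only nodes of $C\cup Q$. From now on, let $H$ be its restriction to $C\cup Q$. Then $|\calN_H(X)|\ge t$ for all nonempty $X\subseteq C$.

\subsection{Assigning Weights to the Backbone}
The next argument is a version, with sign constraints, of the generic realization argument used in affine formation control \cite{lin}.

\begin{prop}\label{prop:weights}
There are signs $\sigma_v$ and positive weights on the edges of $H$ such that
\begin{equation}\label{eq:harm}
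\sigma_v\xi_v=\sum_{u\in\calN_H(v)}a_{vu}\xi_u\qquad(v\in C),
\end{equation}
and $\Delta(a)=\det(\operatorname{diag}(\sigma)-[a_{vu}]_{v,u\in C})\ne0$.
\end{prop}
\begin{proof}
By the choice of parents and Proposition~\ref{prop:labels}(ii), there are signs for which \eqref{eq:harm} has a strictly positive solution. Fix these signs. The positive solutions form a nonempty open subset of the affine space of real solutions, and $\Delta$ is a polynomial. It thus suffices to find one real solution with $\Delta\ne0$.

For each $v\in C$, there are $t$ disjoint paths in $H$ from $\calN_H(v)$ to $Q$, where paths of length zero are allowed. Otherwise, Menger's theorem gives a separator with fewer than $t$ nodes. Then $v$, together with the nodes reachable from $\calN_H(v)$ while avoiding the separator, forms a set $X\subseteq C$ with $|\calN_H(X)|<t$. Let $I_v$ be the set of starting nodes of the paths.

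For real weights with $\Delta(a)\ne0$, let $x(a)$ be the labeling that satisfies \eqref{eq:harm} in place of $\xi$ and assigns the standard basis to $Q$. Giving weight $1$ to the paths for $v$ and weight $0$ elsewhere makes both $\Delta$ and $\det(x_u(a):u\in I_v)$ equal to $\pm1$. So these rational functions of $a$ are not identically zero. Choose a rational point $a^*$ at which all of them are nonzero.

Now regard all labels as indeterminates. Keep $a_{vu}=a^*_{vu}$ for $u\notin I_v$, and solve \eqref{eq:harm} for the other weights by Cramer's rule. Then $\Delta$ becomes a rational function of the labels with rational coefficients. It is nonzero at $x(a^*)$. By algebraic independence, it is defined and nonzero at $\xi$.
\end{proof}

\subsection{Completing the Certificate}
We now prove Theorem~\ref{thm:main}.

\begin{proof}
Write $\xi_u=(\xi_u^0,\xi_u^1)\in\R^m\times\R^m$. The root labels form a basis. After an invertible linear map, we may assume that the root of filter $(j,b)$ has $\xi^b=e_j$ and $\xi^{1-b}=0$. This preserves \eqref{eq:harm} and all depths. Let $q(s)=s^D(s-1)^D$. Weights not specified below are zero.

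\emph{Filters and backbone.} The nodes of filter $(j,b)$ are slow, with $d_v=1-b$ and unit weights along their path. The signal of $z_i$ is $qe_j/(s-1+b)^i$, so the root has signal $(s-b)^De_j$. The nodes of $C$ are fast, with the signs and weights of Proposition~\ref{prop:weights} and the signals
\begin{equation}\label{eq:signal}
p_u=s^D\xi_u^0+(s-1)^D\xi_u^1.
\end{equation}
This formula also holds on $Q$, so \eqref{eq:harm} gives (C1) on $C$.

\emph{The other nodes.} Every node of $W\setminus C$ is balanced and lies in a layer $i<D$. For such a node $v$, put $U''_v=(U_v\cap W_{<i})\setminus C$. For a filter node, put $U''_v=U_v\setminus C$. Call $v$ \emph{direct} if $|U''_v|<k/100$. The labels of $U_v\cap C$ then positively span $\R^t$. This follows from Proposition~\ref{prop:layers} for $v\in W\setminus C$, and from being balanced for filter nodes.

Independently give each $u\in W\setminus C$ a uniform type $b_u\in\{0,1\}$ and a standard Gaussian vector $g_u\in\R^m$. Go through the layers in increasing order, treating filter nodes last. Say that $v$ \emph{succeeds} if it is direct, or if, for each type, the vectors $g_u$ of the successful nodes of that type in $U''_v$ positively span $\R^m$.

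For a node $v$ that is not direct, fix $k'=\lceil k/100\rceil$ nodes of $U''_v$. By the Chernoff bound and Lemma~\ref{lem:depth}, except with probability $4\cdot2^{-k'/12}$, each type occurs at least $k'/4$ times among them and its vectors have depth at least $k'/100$. In that case $v$ fails only if at least $k'/100$ of these nodes fail. So if each node in a lower layer fails with probability at most $f$, then $v$ fails with probability at most $100f+4\cdot2^{-k'/12}$. Since $D\le2+\log_2k$, every failure probability is at most
\[
4\cdot100^{D+1}\,2^{-k/1200}\le1/(4k).
\]
We can thus fix an outcome in which no filter node fails and at most $\nu$ other nodes fail. Make the failed nodes fast, with $\sigma_v=1$ and signal zero.

Each successful $v\in W_i\setminus C$ of type $b$ is made slow, with $d_v=b$. By induction on $i$, we choose its weights so that (C1) holds and
\begin{equation}\label{eq:ind}
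(s-b)^{D-1-i}\text{ divides }p_v,\qquad p_v(1-b)=g_v.
\end{equation}
If $v$ is direct, then by \eqref{eq:signal} some nonnegative combination of the signals of $U_v\cap C$ equals $(s-b)^D(1-2b)^{D-1}g_v$. Otherwise, take a nonnegative combination of the signals of successful type-$b$ nodes in $U''_v$ whose value at $1-b$ is $(1-2b)g_v$. In both cases the combination is divisible by $(s-b)^{D-i}$, and $D-i\ge1$. Dividing it by $s-b$ gives a signal $p_v$ satisfying \eqref{eq:ind}.

\emph{Verification.} Positive-weight edges lead from $W\setminus C$ to $C$ or to lower layers, from $C$ to $C\cup Q$, and along filters toward leaders. So every cycle of such edges lies in $C$. With Proposition~\ref{prop:weights}, this gives (C2).

Let $v$ be slow. If it is direct, the vectors $p_u(1)=\xi_u^0$ for $u\in U_v\cap C$ positively span $\R^m$, and so do the vectors $p_u(0)=(-1)^D\xi_u^1$. Otherwise, the successful nodes of type $1-d_v$ in $U''_v$ have $p_u(d_v)=g_u$, and these vectors positively span $\R^m$. This gives (C3).

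Proposition~\ref{prop:cert} now yields
\[
\gamma(G,V_\ell)\le m(1+2D)+|C|+\nu=O(t\nu)=O(mn/\kappa).
\]
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:band} together answer the problem of Section~II.

\begin{cor}
For $1\le m\le\kappa<n$, the largest dimension of SSCS of a $\kappa$-connected directed network with $n$ nodes and $m$ leaders lies between $mn/\kappa$ and $c_0mn/\kappa$. For $m\le\delta\le n$, no augmentation of any such $n$-node, $m$-leader network, whatever its initial connectivity, can keep $\gamma\ge\delta$ and have node connectivity above $c_0mn/\delta$. For $P_{n,m}$, connectivity $\min\{n-1,\lfloor mn/\delta\rfloor\}$ is achievable with $\gamma\ge\delta$.
\end{cor}

\begin{remark}
The constant $c_0$ obtained here is large. The proof uses the full freedom of the model in \cite{source}: weights may have very different magnitudes, and opposite edges may have different weights. The upper bound therefore extends to any class of system matrices containing all the matrices $-L_w$. We do not claim it when weights must be symmetric or lie in a fixed interval.
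\end{remark}

\section{Conclusion}
For directed Laplacian networks with arbitrary positive weights and $m\le\kappa$ leaders, the largest dimension of SSCS compatible with node connectivity $\kappa$ is $\Theta(mn/\kappa)$. The loss of controllability in highly connected networks is therefore a property of the networks themselves, and better lower bounds cannot remove it. Edge connectivity can be much cheaper, since two leaders can retain all but $2\lambda-2$ dimensions of a suitable $\lambda$-edge-connected network. The best value of $c_0$ and the case of symmetric weights remain open.

\end{document}
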